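# Local and Global Projections for Surrogate Modeling of High-Dimensional Functions: A Sharp Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a high-dimensional surrogate gains when its linear projection may depend on the target location, as in Deep Jump Gaussian Processes (DJGP) and local active subspaces. Let the inputs be standard Gaussian in $\mathbb R^D$, and let the neighborhoods be Gaussian windows of relative width $\sigma$. Write $L_K$ for the least squared error of local models with $K$ linear features, and $G_m$ for that of one global model with $m$ linear features. For every function bounded by one and every $0<\kappa<\sigma^2$, we prove

$$(\sigma^2-\kappa)^2\,G_m\le L_K+72\,K\,m^{-\kappa}.$$

The bound does not involve $D$. It requires no regularity of the function or of the field of projections, so jumps are allowed. Both the exponent $\sigma^2$ and the limiting constant $\sigma^4$ are optimal. Thus $K$ local features are worth $K^{1/\sigma^2+o(1)}$ global features in the best case. Under a mild regularity condition, we deduce that the sample size needed to learn such functions is $DK^{1/\sigma^2+o(1)}$. We also prove a version for gradient subspaces under general independent inputs.

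## 1 Introduction

This paper concerns dimension reduction for surrogates of responses that have many inputs and may change abruptly. Such responses arise at material interfaces, at phase transitions and near capacity limits. Data are sparse in these problems, so the inputs are usually compressed to a few features before a response surface is fitted.

The classical choice is a single linear projection. Sliced inverse regression (Li, 1991), active subspaces (Constantine et al., 2014; Zahm et al., 2020) and the Mahalanobis Gaussian process (Titsias and Lázaro-Gredilla, 2013) all work this way. They succeed when the same few directions matter throughout the domain.

A more flexible choice lets the projection move. Examples include moving ridge functions (Gross and Parks, 2020), local active subspaces (Romor et al., 2021) and the Deep Mahalanobis Gaussian process (de Souza et al., 2022). Xu and Park (2025) combine this idea with local and jump Gaussian processes (Gramacy and Apley, 2015; Park, 2022). Their DJGP fits a separate $K$-dimensional projection around each target. The hope is that $K$, rather than the ambient dimension $D$, then governs the difficulty, even when no global linear projection is adequate.

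Existing theory does not settle whether this can happen for large $D$. Local single-index methods have been analyzed with $D$ fixed and shrinking neighborhoods (Juditsky et al., 2009; Saidi and Kuchibhotla, 2026), and under a curve-based model for the inputs (Wu and Maggioni, 2024). Romor et al. (2021) observe that localization lowers a gradient-based error indicator, but do not limit the gain. Pooling all local subspaces gives no useful converse, because there are exponentially many neighborhoods.

Related questions arise for juntas, which are functions of few coordinates. Friedgut (1998) proved a dimension-free junta theorem for Boolean functions of small influence. Dinur et al. (2017) patch local juntas into a global structure for functions of nearly bounded degree. Both arguments use a fixed coordinate system. The closest Gaussian work is that of De et al. (2019), who test for one global subspace using gradients of a smoothed function, under a surface area bound. We are not aware of an earlier dimension-free bound on the gain from subspaces that vary with location.

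We prove such a bound and show that it is sharp. At a fixed window width, target-specific projections can be accurate only if a global projection is accurate too. Its dimension is a power of $K$ and does not depend on $D$. For full-dimensional Gaussian inputs, the flexibility of a nonlinear feature map therefore cannot be reached through local linearization without exponentially many observations.

Our proof uses three known tools: the Brownian representation of a Gaussian function, used for example by Eldan (2015); rescaling to isotropic position, in the spirit of Tyler (1987) and Forster (2002); and a matrix form of Han's (1978) entropy inequality (see Chen and Tropp, 2014). The main new step is to apply the rescaling to an integrated conditional variance. This selects the global subspace and removes all regularity assumptions. An entropy comparison in two time parameters then gives the sharp constant.

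Section 2 reviews the projection models and matrix entropy. Section 3 defines the local error. Section 4 states the main results, and Section 5 gives the examples that establish optimality. Section 6 concludes. All proofs are in Appendices A–D.

## 2 Review

### 2.1 Global Projection Surrogates

Let $X\sim\mathcal N(0,I_D)$, and let $F$ be the noiseless response. The best error available with $m$ global linear features is

$$G_m(F)=\inf_{W\in\mathbb R^{m\times D},\,h}\ \mathbb E\{F(X)-h(WX)\}^2 .\tag{1}$$

For a given $W$, the best link $h$ is the conditional expectation. We write $P_U$ for the orthogonal projection onto a subspace $U$, and $\preceq$ for the semidefinite order.

### 2.2 Deep Jump Gaussian Processes

Xu and Park (2025) assume $F=f\circ g$, where $g:\mathbb R^D\to\mathbb R^K$ is smooth and $f$ is piecewise continuous. Near a target $x_*$ they linearize $g$, so that $F(x)$ is approximated by a function of $W(x_*)x$. The matrices $W(x_*)$ receive a Gaussian process prior, and a gate in the projected coordinates separates the regimes. Their risk bound contains the fourth power of the neighborhood radius, together with projection, gating and regression terms.

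### 2.3 Matrix Entropy

For a bounded random matrix $\Lambda\succeq0$, define

$$\operatorname{Ent}(\Lambda)=\mathbb E\operatorname{tr}(\Lambda\log\Lambda)-\operatorname{tr}(\mathbb E\Lambda\log\mathbb E\Lambda).$$

We use one nonelementary fact about this quantity. The relative entropy

$$\mathcal D(M_1\|M_2)=\operatorname{tr}\{M_1(\log M_1-\log M_2)-M_1+M_2\}$$

is nonnegative and jointly convex on pairs of positive definite matrices (Lindblad, 1974).

## 3 Local Projection Model

### 3.1 Local Approximation

Fix $0<\sigma<1$ and put $s=1-\sigma^2$. Write

$$X=A+\sigma Z,\qquad A\sim\mathcal N(0,sI_D),\quad Z\sim\mathcal N(0,I_D)\text{ independent}.\tag{2}$$

We call $A$ the anchor, and the conditional law $\mathcal N(A,\sigma^2I_D)$ of $X$ its window. The window is the input law weighted by the kernel $\exp\{-|x-x_*|^2/(2\ell^2)\}$, with target $x_*=A/s$ and bandwidth $\ell^2=\sigma^2/s$.

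The best error available with $K$ local linear features is

$$L_K(F)=\inf_{W(\cdot),\,h}\ \mathbb E\{F(X)-h(A,W(A)X)\}^2 .\tag{3}$$

The infimum is over all Borel maps $W:\mathbb R^D\to\mathbb R^{K\times D}$ and all Borel links $h$. Each target thus chooses its own projection and its own link, including any gate in the projected coordinates. A lower bound on $L_K$ holds for every prior and every training procedure, since it can be applied conditionally on the training data.

### 3.2 Window Width and Sample Size

The log density ratio of the window to the input law, evaluated at $X$, is

$$D\log(1/\sigma)+\tfrac12(|X|^2-|Z|^2).$$

The second term is of order $\sqrt D$. A typical window therefore occupies a set of input probability $\sigma^De^{O(\sqrt D)}$. A neighborhood holding $n$ of $N$ training points corresponds to

$$\sigma\approx(n/N)^{1/D}.\tag{4}$$

A fixed $\sigma<1$ already represents exponentially many observations, and $\log N=o(D)$ corresponds to $\sigma\to1$. We use (4) only to interpret the results, which are stated in terms of $\sigma$.

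## 4 Theoretical Results

**Assumption 1 (Gaussian inputs and windows).** The pair $(A,X)$ follows (2).

**Assumption 2 (Bounded response).** The function $F:\mathbb R^D\to[-1,1]$ is Borel measurable.

**Theorem 1 (Local-to-global inequality).** *Under Assumptions 1–2, for all integers $K,m\ge1$ and all $0<\kappa<\sigma^2$,*

$$(\sigma^2-\kappa)^2\,G_m(F)\le L_K(F)+72\,K\,m^{-\kappa}.\tag{5}$$

*The inequality also holds with $(\sigma^2-\kappa)^2$ replaced by $\big(1-\sqrt{s/(1-\kappa)}\,\big)^2$.*

Taking $\kappa$ close to $\sigma^2$ controls the dimension. A global projection with $m\ge(72K/\epsilon)^{1/\kappa}$ features has error at most $(L_K+\epsilon)/(\sigma^2-\kappa)^2$.

Taking $\kappa$ small controls the error. Uniformly in $D$ and $F$,

$$L_K(F)\ge\sigma^4G_m(F)-o(1)\qquad\text{as }\log(2K)/\log m\to0 .$$

A fourth-power term, like the one in the bound of Xu and Park (2025), is therefore unavoidable for every function that lacks a global linear reduction. If $G_m(F)\ge v$ for a sufficiently large $m=m(K,\epsilon,v)$, local error $\epsilon$ requires $\sigma^4=O(\epsilon/v)$. By (4), this corresponds to $N\ge(cv/\epsilon)^{D/4}$ observations.

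**Remark 1 (Subexponential sample sizes).** For any fixed $\kappa<1$, the second constant in Theorem 1 tends to one as $\sigma\to1$. In this regime, a global projection of dimension $(72K/\epsilon)^{1/\kappa}$ matches the best local model up to a factor $1+o(1)$ and an additive error $\epsilon$.

### 4.1 Sample Complexity

Theorem 1 also has a positive consequence. Functions with accurate local projections can be learned from a number of observations that is linear in $D$, although almost every window then contains no data.

Let $\mathcal C(K,\eta,S)$ consist of the functions satisfying Assumption 2 for which

- $L_K(F)\le\eta$, and
- for every $k\ge1$, the squared Hermite coefficients of degree above $k$ sum to at most $S/\sqrt k$.

The second condition allows jumps. It holds with $S$ an absolute multiple of the Gaussian total variation of $F$, which for an indicator is its Gaussian surface area (Ledoux, 1994; Klivans et al., 2008).

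We observe $N$ independent copies of $(X,Y)$, where $|Y|\le1$ and $\mathbb E[Y\mid X]=F(X)$. The risk of an estimator is $\mathbb E\{\widehat F(X)-F(X)\}^2$ at a fresh input.

**Theorem 2 (Sample complexity).** *Let Assumption 1 hold.*

*(a) Let $0<\kappa<\sigma^2$, $0<\epsilon<1$ and $S>0$. Put $m=\lceil(72K/\epsilon)^{1/\kappa}\rceil$ and $k=\lceil S^2/\epsilon^2\rceil$. If*

$$N\ge\frac1\epsilon\Big\{mD+\binom{m+k}{k}\Big\}\log\frac{3k}{\epsilon},$$

*then a least squares estimator with one global projection has risk at most $C(\eta+\epsilon)/(\sigma^2-\kappa)^2$ on $\mathcal C(K,\eta,S)$. The constant $C$ is absolute.*

*(b) Let $\sigma^2<\kappa<1$. There are $c,C>0$, depending only on $\sigma$ and $\kappa$, with the following property. For all large $K$, all $D\ge8K^{1/\kappa}$ and all $N\le cDK^{1/\kappa}$, every estimator has risk at least $1/64$ at some member of $\mathcal C(K,K^{-c},C\sqrt{\log K})$, even without noise.*

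For example, fix a target risk below $1/64$ on the class $\mathcal C(K,1/\log K,K)$. Let $D\to\infty$ and then $K\to\infty$. The required sample size, divided by $D$, is then $K^{1/\sigma^2+o(1)}$.

### 4.2 Other Input Distributions

A similar comparison holds beyond Gaussian inputs if accuracy is measured through a vector field. Taking this field to be a multiple of $\nabla F$ compares local and global active subspaces. Taking it to be a vector-valued simulator output compares local and global reduced bases.

**Assumption 3 (Independent inputs).** The coordinates $X_i$ are independent. Given $X$, the coordinates $A_i$ are drawn independently from kernels $Q_i(X_i,\cdot)$. There are $\alpha>0$ and probability measures $\nu_i$ such that $Q_i(x,\cdot)\ge\alpha\nu_i$ for every $x$ in the support of $X_i$.

For instance, inputs uniform on $[0,1]^D$ with $A=X+\ell Z$ satisfy this with $\alpha=2\Phi(-1/(2\ell))$. Here $Z$ is independent standard Gaussian noise and $\Phi$ is the normal distribution function. Put $\omega(t)=t^2/(1+t^2)$.

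**Theorem 3 (Local and global subspaces).** *Under Assumption 3, let $\xi=\xi(X)$ be a square-integrable random vector, let $m\ge1$ and let $0<\kappa<\alpha$. There is a fixed subspace $U$ of dimension at most $m$ such that*

$$(\alpha-\kappa)\,\mathbb E\,\omega(\operatorname{dist}(\xi,U))\le\mathbb E\,\omega(\operatorname{dist}(\xi,V(A)))+9Km^{-\kappa}$$

*for every measurable field $V(\cdot)$ of subspaces of dimension at most $K$.*

## 5 Synthetic Examples

Two explicit responses show that Theorem 1 is sharp at both ends of the range of $\kappa$. The first is a smooth function of one nonlinear feature. The second has two constant regimes separated by a jump.

**Theorem 4 (Optimality).** *Let Assumption 1 hold.*

*(a) For $\beta>0$, let $F(x)=\sin\{\beta(|x|^2-D)/\sqrt{2D}\}$. Then $L_1(F)\le\beta^2\sigma^4$. For each fixed $m$,*

$$G_m(F)\to(1-e^{-2\beta^2})/2\qquad\text{as }D\to\infty .$$

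*(b) For $d\le D$, let $F_d(x)=1\{\max_{i\le d}|x_i|\le t\}$, with $t$ chosen so that $\mathbb EF_d(X)=1/2$. Then $G_m(F_d)\ge(1-m/d)/4$. For each $\kappa>\sigma^2$ there is $c>0$ such that $L_K(F_d)\le d^{-c}$ whenever $d$ is large and $K\ge d^\kappa$.*

In part (a), the ratio of the bound on $L_1$ to the limit of $G_m$ tends to $\sigma^4$ as $\beta\to0$. No larger constant is therefore possible in (5), with any remainder that is free of $D$ and vanishes as $m\to\infty$.

In part (b), take $m=\lfloor d/2\rfloor$. Then (5) fails for every exponent greater than $\sigma^2$, whatever positive constants are used. This example also shows that localization has real value, since it reduces $d$ relevant directions to $d^{\sigma^2+o(1)}$.

## 6 Conclusion

We have compared target-specific and global linear projections for arbitrary bounded responses under Gaussian inputs. Windows of width $\sigma$ can reduce the number of features from $m$ to $m^{\sigma^2+o(1)}$. They can reduce the error that no low-dimensional projection removes by the factor $\sigma^4$. Neither gain can be exceeded, and the first determines the sample complexity of the local projection model.

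**Limitations.**

- Theorem 1 concerns Gaussian inputs and Gaussian windows. For other independent inputs we prove only Theorem 3.
- The error (3) measures the fit across a window, on both sides of any gate. It is not the error at the target alone, and a single hard nearest-neighbor ball is not covered.
- Inputs near a low-dimensional manifold are outside our assumptions. This includes the synthetic benchmarks of Xu and Park (2025), so their empirical findings are consistent with our results.
- Neighborhoods whose shape is learned from the responses are not covered.
- We do not claim that the estimator in Theorem 2 is computationally efficient.

## Appendix A: Preliminary Lemmas

### A.1 Rescaling

**Lemma 1.** *Let $\Psi\ge0$ be continuous on the symmetric matrices $0\preceq R\preceq I$, and differentiable along segments in this set, with gradient $\Omega(R)\succeq0$. Suppose $\operatorname{tr}\{R\,\Omega(R)\}\le1$ throughout. For each $m\ge1$ there are $0\prec R\preceq I$ and a subspace $U$ such that*

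$$R^{1/2}\Omega(R)R^{1/2}\preceq I/m,\qquad R\succeq P_{U^\perp},\qquad\dim U\le m .$$

*Proof.* Let $R$ minimize $\Psi(R)-m^{-1}\log\det R$ over $0\prec R\preceq I$. A minimizer exists because the objective tends to infinity at singular matrices. Put $\Xi=R^{-1}/m-\Omega(R)$. Optimality gives $\operatorname{tr}\{\Xi(R'-R)\}\le0$ for every feasible $R'$.

Taking $R'=R-\epsilon vv^\top$ shows that $\Xi\succeq0$, which is the first claim. Taking $R'=I$ then shows that $\Xi(I-R)=0$.

Let $U$ be the range of $I-R$. Then $R\succeq P_{U^\perp}$. Since $R^{1/2}$ preserves $U$ and $\Xi$ vanishes on $U$, the matrix $R^{1/2}\Omega(R)R^{1/2}$ acts on $U$ as $I/m$. It is positive semidefinite with trace at most one, so $\dim U\le m$. ∎

### A.2 Entropy Inequalities

Given a bounded random matrix $\Lambda\succeq0$ and a random element $\zeta$, write $H(\zeta)=\operatorname{Ent}(\mathbb E[\Lambda\mid\zeta])$. The next lemma is a standard consequence of joint convexity.

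**Lemma 2.** *The quantity $H$ increases with the conditioning information.*

*(a) If $\zeta_0,\zeta_1,\zeta_2$ are independent, then*

$$H(\zeta_0,\zeta_2)-H(\zeta_0)\le H(\zeta_0,\zeta_1,\zeta_2)-H(\zeta_0,\zeta_1).$$

*(b) Let $\zeta_0,\dots,\zeta_n$ be independent. Let $H_k$ be the average of $H(\zeta_0,(\zeta_i)_{i\in\mathcal S})$ over the subsets $\mathcal S\subset\{1,\dots,n\}$ of size $k$. Then $H_k-H_0\le(k/n)(H_n-H_0)$.*

*Proof.* By continuity we may add a small multiple of $I$ to $\Lambda$. When the information grows, the increase in $H$ is the expected relative entropy between the two conditional expectations. It is therefore nonnegative.

Let subscripts on $\Lambda$ indicate the variables conditioned on. The right side of (a) is $\mathbb E\mathcal D(\Lambda_{012}\|\Lambda_{01})$. By independence, averaging over $\zeta_1$ turns the two arguments into $\Lambda_{02}$ and $\Lambda_0$. Joint convexity gives (a).

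Applying (a) to a uniformly random ordering of $\zeta_1,\dots,\zeta_n$ gives $H_k-H_{k-1}\le H_{k+1}-H_k$. This convexity implies (b). ∎

For $0<\kappa<1$ and $m\ge1$, set

$$\lambda=(1-\kappa)\log(9m),\qquad\epsilon_0=\frac{e^\lambda-1}{m\lambda}.$$

We have $e^\lambda/m\le9m^{-\kappa}$ and $(e^\lambda-1)/\lambda\le e^\lambda\min(1,1/\lambda)\le2e^\lambda/(1+\lambda)$. If $m^\kappa\ge e$, then also $1+\lambda\ge1/\kappa$. Hence

$$\epsilon_0\le9m^{-\kappa}\ \text{ always},\qquad\epsilon_0\le18\kappa\,m^{-\kappa}\ \text{ if }m^\kappa\ge e .\tag{6}$$

**Lemma 3.** *Let $M\succeq0$ be a bounded random matrix with $\mathbb EM\preceq I/m$ and $\mathbb E(\operatorname{tr}M)^2\le2\,\mathbb E\operatorname{tr}M$. Define $H$ using $\Lambda=M+I/m-\mathbb EM$. If $P$ is an orthogonal projection of rank at most $K$ that is determined by $\zeta$, then*

$$\mathbb E\operatorname{tr}(PM)-K\epsilon_0\ \le\ \frac{H(\zeta)}{\lambda}\ \le\ \frac{\operatorname{Ent}(\Lambda)}{\lambda}\ \le\ \frac{\mathbb E\operatorname{tr}M}{1-\kappa}.$$

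*Proof.* Note that $\mathbb E\Lambda=I/m$ and $M\preceq\Lambda\preceq M+I/m$.

For the upper bound, let $\mu_i$ be the eigenvalues of $M$ and put $Q=\operatorname{tr}M$. The function $x\max\{0,\log(mx)\}$ is nondecreasing, so comparison of ordered eigenvalues gives

$$\operatorname{tr}\{\Lambda\log(m\Lambda)\}\le\sum_i(\mu_i+1/m)\log(1+m\mu_i)\le Q\log(1+mQ)+Q .$$

The expectation of the left side is $\operatorname{Ent}(\Lambda)$. Jensen's inequality under the law weighted by $Q$ gives $\mathbb E\{Q\log(1+mQ)\}\le\mathbb EQ\cdot\log(1+2m)$. Since $e(1+2m)\le9m$, we obtain $\operatorname{Ent}(\Lambda)\le\log(9m)\,\mathbb EQ$.

For the lower bound, put $\psi(x)=x\log(mx)-x+1/m$. Then $H(\zeta)=\mathbb E\operatorname{tr}\psi(\mathbb E[\Lambda\mid\zeta])$. For $x\ge0$,

$$\psi(x)\ge0,\qquad\psi(x)\ge\lambda x-(e^\lambda-1)/m .$$

Use the second inequality for the $K$ largest eigenvalues of $\mathbb E[\Lambda\mid\zeta]$, or for all of them if there are fewer than $K$. Use the first for the rest. The selected eigenvalues sum to at least $\operatorname{tr}(P\,\mathbb E[M\mid\zeta])$, and taking expectations finishes the proof. ∎

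## Appendix B: Proof of Theorem 1

We may assume $m^\kappa\ge e$, since otherwise the remainder in (5) exceeds one. Both $G_m^{1/2}$ and $L_K^{1/2}$ are 1-Lipschitz functions of $F$ in Gaussian $L^2$. After convolution with a narrow Gaussian, we may therefore assume that $F$ is smooth with bounded derivatives, still with $|F|\le1$.

Fix a local model $T(x)=h(A,W(A)x)$, and let $\eta=\mathbb E\{F(X)-T(X)\}^2$. Clipping $h$ does not increase $\eta$, so assume $|h|\le1$.

### B.1 The Global Subspace

For $0\preceq C\preceq I$, write $X=X_C+C^{1/2}Z$, where $X_C\sim\mathcal N(0,I-C)$ is independent of the standard Gaussian $Z$. Let $X'=X_C+C^{1/2}Z'$ be a conditionally independent copy. Define

$$\mathcal V(C)=\mathbb E\operatorname{Var}(F(X)\mid X_C)=\mathbb EF(X)^2-\mathbb EF(X)F(X'),$$

$$\Gamma(C)=\mathbb E\{\nabla F(X)\nabla F(X')^\top\}=\mathbb E\big\{\mathbb E[\nabla F(X)\mid X_C]\,\mathbb E[\nabla F(X)\mid X_C]^\top\big\}\succeq0 .$$

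The cross-covariance of $X$ and $X'$ is $I-C$. Gaussian integration by parts therefore shows that $\mathcal V$ has gradient $\Gamma$. In particular, $\mathcal V$ is monotone in the semidefinite order. Also $\mathcal V(0)=0$ and $\mathcal V\le1$.

Apply Lemma 1 to

$$\Psi(R)=\int_0^1\mathcal V(tR)\,\frac{dt}t,\qquad\Omega(R)=\int_0^1\Gamma(tR)\,dt .$$

Its hypothesis holds because $\operatorname{tr}\{R\,\Omega(R)\}=\mathcal V(R)\le1$. For the resulting $R$ and $U$,

$$\mathcal V(R)\ge\mathcal V(P_{U^\perp})=\mathbb E\operatorname{Var}(F(X)\mid P_UX)\ge G_m(F).\tag{7}$$

### B.2 Martingale Representation

Let $B$ and $B'$ be independent standard Brownian motions in $\mathbb R^D$. For $0\le r\le1$, set

$$X_r=(I-R)^{1/2}B'_1+R^{1/2}B_r,\qquad X=X_1,\qquad A=(I-R)^{1/2}B'_s+R^{1/2}B_s .$$

Then $(A,X)$ has the law (2). Let $\mathcal F_r$ be generated by all of $B'$ and by $B$ up to time $r$. Define

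$$u_r=R^{1/2}\,\mathbb E[\nabla F(X)\mid\mathcal F_r],\qquad\varphi(r)=\mathbb E|u_r|^2 .$$

The process $u_r$ is a bounded martingale, and $u_r$ is a function of $X_r$. Since $X_r$ has covariance $I-(1-r)R$, we have $\mathbb Eu_ru_r^\top=R^{1/2}\Gamma((1-r)R)R^{1/2}$. Lemma 1 and (7) give

$$\int_0^1\mathbb Eu_ru_r^\top\,dr\preceq I/m,\qquad\int_0^1\varphi(r)\,dr=\mathcal V(R)\ge G_m(F).\tag{8}$$

Expanding $u_1$ in Hermite polynomials of $B_1$, conditionally on $B'$, shows that $\varphi$ is a power series with nonnegative coefficients. Thus $\varphi$ is nondecreasing and convex.

Itô's formula gives

$$F(X)=\mathbb E[F(X)\mid\mathcal F_0]+\int_0^1u_r\cdot dB_r .\tag{9}$$

The anchor is $\mathcal F_s$-measurable. For $s\le r<1$, we therefore have $\mathbb E[T(X)\mid\mathcal F_r]=T_r(X_r)$, where $T_r$ is the convolution of $T$ with $\mathcal N(0,(1-r)R)$. The function $T_r$ is smooth because $R\succ0$, and it is constant along $\ker W(A)$. Hence

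$$T(X)=T_s(X_s)+\int_s^1w_r\cdot dB_r,\qquad w_r=R^{1/2}\nabla T_r(X_r).$$

Every $w_r$ lies in the column space of $R^{1/2}W(A)^\top$. Let $P$ be the orthogonal projection onto that space. It depends only on $A$ and has rank at most $K$. By the Itô isometry,

$$\eta\ge\int_s^1\mathbb E|u_r-w_r|^2\,dr\ge\int_s^1\{\varphi(r)-\mathbb E|Pu_r|^2\}\,dr .\tag{10}$$

The last integrand is nonnegative.

### B.3 What a Local Subspace Can Capture

Fix $s\le a<b\le1$, and put $y=s/a\in[s,1]$. We claim that

$$\int_a^b\mathbb E|Pu_r|^2\,dr\le\int_a^b\Big\{\frac{y}{1-\kappa}\varphi(r)-(y-s)\varphi(0)\Big\}dr+2K\epsilon_0 .\tag{11}$$

Let $M=\int_a^bu_ru_r^\top dr$. By (8), $\mathbb EM\preceq I/m$. By (9),

$$\mathbb E\Big[\int_r^1|u_t|^2dt\,\Big|\,\mathcal F_r\Big]=\operatorname{Var}(F(X)\mid\mathcal F_r)\le1 .$$

It follows that

$$\mathbb E(\operatorname{tr}M)^2=2\,\mathbb E\int_a^b|u_r|^2\int_r^b|u_t|^2\,dt\,dr\le2\,\mathbb E\operatorname{tr}M .$$

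Thus Lemma 3 applies. For $0\le p\le1$ and $0\le q\le a$, define

$$\mathcal H(p,q)=H(B'_p,B_q)/\lambda .$$

The matrix $M$ is a function of $B'_1$, of $B_a$, and of the increments of $B$ after time $a$. Conditioning on $(B'_p,B_q)$ is therefore equivalent to conditioning on the two paths up to those times. In particular, $\mathcal H$ is nondecreasing in each argument, and $\mathcal H(0,0)=0$.

Lemma 2(a), with $(\zeta_0,\zeta_1,\zeta_2)=(B'_s,\,B'_1-B'_s,\,B_s)$, gives

$$\mathcal H(s,s)-\mathcal H(s,0)\le\mathcal H(1,s)-\mathcal H(1,0).$$

Next apply Lemma 2(b) to the increments of $B$ over equal subintervals of $[0,a]$, with $\zeta_0=B'_1$. The matrix $M$ depends on these increments only through their sum, so all subsets of a given size have the same entropy. Apply the lemma in the same way to the increments of $B'$ on $[0,1]$, with $\zeta_0$ constant. We obtain

$$\mathcal H(1,s)-\mathcal H(1,0)\le y\{\mathcal H(1,a)-\mathcal H(1,0)\},\qquad\mathcal H(s,0)\le s\,\mathcal H(1,0).$$

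If $y$ or $s$ is irrational, approximate it from above and use monotonicity. Adding the three inequalities gives

$$\mathcal H(s,s)\le y\,\mathcal H(1,a)-(y-s)\,\mathcal H(1,0).\tag{12}$$

We bound each term by Lemma 3. Since $P$ is determined by $(B'_s,B_s)$,

$$\mathcal H(s,s)\ge\int_a^b\mathbb E|Pu_r|^2dr-K\epsilon_0,\qquad\mathcal H(1,a)\le\frac1{1-\kappa}\int_a^b\varphi(r)\,dr .$$

Let $P_0$ project onto the span of $u_0$. It is determined by $B'_1$ and has rank at most one. The martingale property gives $\mathbb E|P_0u_r|^2\ge\mathbb E|u_0|^2=\varphi(0)$. Therefore

$$\mathcal H(1,0)\ge(b-a)\varphi(0)-\epsilon_0 .$$

Substituting these three bounds in (12), and using $0\le y-s\le1\le K$, proves (11).

### B.4 Combining the Bounds

Put $\delta=\sigma^2-\kappa$ and $r_0=1-\delta=s+\kappa$. Divide $[r_0,1]$ into $J=\lceil1/\kappa\rceil\le2/\kappa$ equal intervals. Each has length at most $\kappa\delta$. For $r$ in one such interval $[a,b]$,

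$$yr=s+\frac{s(r-a)}a\le s+\kappa\delta=(1-\kappa)r_0 .$$

Hence $y/(1-\kappa)\le r_0/r\le1$. The integrand on the right of (11) then satisfies

$$\frac y{1-\kappa}\{\varphi(r)-\varphi(0)\}+\Big(s+\frac{\kappa y}{1-\kappa}\Big)\varphi(0)\le\frac{r_0}r\{\varphi(r)-\varphi(0)\}+r_0\varphi(0).$$

Let $\chi(r)=\{\varphi(r)-\varphi(0)\}/r$, which is nondecreasing by convexity. Sum (11) over the intervals and use (10) and (6). This gives

$$\eta\ge\delta^2\varphi(0)+\int_0^1(r-r_0)_+\,\chi(r)\,dr-72Km^{-\kappa}.$$

The function $(r-r_0)_+-\delta^2r$ has integral zero on $[0,1]$. It changes sign once, from negative to positive. Its integral against the nondecreasing function $\chi$ is therefore nonnegative. By (8),

$$\eta+72Km^{-\kappa}\ge\delta^2\Big\{\varphi(0)+\int_0^1r\chi(r)\,dr\Big\}=\delta^2\int_0^1\varphi(r)\,dr\ge\delta^2G_m(F).$$

Taking the infimum over local models proves (5).

For the second constant, use (11) once, with $b=1$ and $a=\sqrt{s/(1-\kappa)}\in[s,1)$. Then $y/(1-\kappa)=a$. Dropping the nonpositive term involving $\varphi(0)$, and using that $\varphi$ is nondecreasing, we get

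$$\eta+2K\epsilon_0\ge(1-a)\int_a^1\varphi(r)\,dr\ge(1-a)^2G_m(F).$$

Together with (6), this completes the proof. ∎

## Appendix C: Proof of Theorem 4

**Lemma 4.** *Suppose that $F$ is square-integrable, depends only on $x_1,\dots,x_d$, and is invariant under signed permutations of these coordinates. For every subspace $U$,*

$$\mathbb E\operatorname{Var}(F(X)\mid P_UX)\ge\{1-\operatorname{tr}(P_UP_{\mathbb R^d})/d\}\operatorname{Var}F(X).$$

*Proof.* Let $F^{(j)}$ be the Hermite component of degree $j$, and put

$$\Sigma=\sum_{j\ge1}j^{-1}\,\mathbb E\,\nabla F^{(j)}(X)\nabla F^{(j)}(X)^\top .$$

Expand $F$ in normalized Hermite products, in an orthonormal basis adapted to $U$. Each nonconstant term contributes to $\operatorname{tr}(P_U\Sigma)$ its squared coefficient times the fraction of its degree that lies in $U$. Consequently

$$\operatorname{tr}\Sigma=\operatorname{Var}F(X),\qquad\operatorname{Var}\mathbb E[F(X)\mid P_UX]\le\operatorname{tr}(P_U\Sigma).$$

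Symmetry forces $\Sigma=d^{-1}\operatorname{Var}F(X)\,P_{\mathbb R^d}$, and the claim follows. ∎

In particular, $(1-m/d)\operatorname{Var}F(X)\le G_m(F)\le\operatorname{Var}F(X)$ for such functions.

**Part (a).** We have $|X|^2=|A|^2+2A^\top(X-A)+\sigma^2|Z|^2$. Replacing $|Z|^2$ by $D$ in the formula for $F$ gives a local model with the single feature $A^\top X$. Since $\operatorname{Var}|Z|^2=2D$, its error is at most $\beta^2\sigma^4$. The central limit theorem gives $\operatorname{Var}F(X)\to(1-e^{-2\beta^2})/2$. Now apply Lemma 4 with $d=D$.

**Part (b).** The bound on $G_m$ follows from Lemma 4. The choice of $t$ gives $\Pr(|X_1|>t)\le1/d$ and $t^2=(2+o(1))\log d$, where $X_i$ now denotes a coordinate of $X$.

Choose $0<\theta<s$ with $1-\theta^2/s<\kappa$. This is possible because $1-s=\sigma^2<\kappa$. Let $\mathcal S(A)=\{i\le d:|A_i|\ge\theta t\}$. When $|\mathcal S(A)|\le K$, use these coordinates as features, and predict the indicator that all of them lie in $[-t,t]$. Otherwise predict zero.

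By Markov's inequality,

$$\Pr(|\mathcal S(A)|>K)\le2d\,e^{-\theta^2t^2/(2s)}/K\le d^{\,1-\theta^2/s-\kappa+o(1)} .$$

The only other way to err is that $|X_i|>t$ for some $i\le d$ outside $\mathcal S(A)$. Given $X_i=x$, the variable $A_i$ is $\mathcal N(sx,s\sigma^2)$. This event therefore has probability at most

$$d\Pr(|X_1|>t)\exp\{-(s-\theta)^2t^2/(2s\sigma^2)\}.$$

Both probabilities are bounded by a negative power of $d$. ∎

## Appendix D: Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2(a)

Theorem 1 gives $G_m(F)\le(\eta+\epsilon)/(\sigma^2-\kappa)^2$. If $m>D$, replace $m$ by $D$.

Consider the functions $p(Wx)$, where $W$ has $m$ orthonormal rows, and $p$ is a polynomial of degree at most $k$ with Gaussian $L^2$ norm at most one. Conditional expectation given $WX$ commutes with Hermite truncation. Some function of this form therefore has squared distance at most $G_m(F)+2\epsilon$ from $F$.

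On Hermite components of degree $j$, composition with $W$ acts as $(W^\top)^{\otimes j}$. A telescoping sum gives

$$\|p(WX)-p(W'X)\|_{L^2}\le k\|W-W'\|_{\rm op}.$$

Take a $\sqrt\epsilon/k$-net of the matrices in operator norm, and a $\sqrt\epsilon$-net of the polynomials. The usual volume bound gives a $2\sqrt\epsilon$-net $\mathcal G$ of the family, with

$$\log|\mathcal G|\le\Big\{mD+\binom{m+k}k\Big\}\log(3k/\epsilon)\le N\epsilon .$$

Clip its members to $[-1,1]$. For responses and candidates bounded by one, least squares over a finite class has risk at most

$$2\min_{g\in\mathcal G}\|g-F\|_{L^2}^2+C(1+\log|\mathcal G|)/N$$

(Györfi et al., 2002, Theorem 7.1). This proves the claim. ∎

### D.2 Proof of Theorem 2(b)

Let $d=\lfloor K^{1/\kappa}\rfloor$. For a $d\times D$ matrix $W$ with orthonormal rows, put $F_W(x)=F_d(Wx)$. By Theorem 4(b) and rotation invariance, $L_K(F_W)\le K^{-c}$. The box has Gaussian surface area at most $2d\,\Phi'(t)=O(\sqrt{\log d})$, by Mills' ratio. Hence every $F_W$ belongs to the stated class.

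Lemma 4 gives

$$\|F_W-F_{W'}\|_{L^2}^2\ge\tfrac14\big(1-\|WW'^\top\|_{\rm F}^2/d\big).$$

Fix $W'$, and let $W$ be the first $d$ rows of a Haar rotation. The quantity $\|WW'^\top\|_{\rm F}$ is 1-Lipschitz in the Frobenius norm. Its mean is at most $d/\sqrt D\le\sqrt{d/8}$.

A 1-Lipschitz function on $SO(D)$ exceeds its mean by $x$ with probability at most $e^{-c_1Dx^2}$, for an absolute constant $c_1>0$ (Meckes, 2019, Theorem 5.17). Thus

$$\Pr(\|WW'^\top\|_{\rm F}^2>d/2)\le e^{-c_1dD/8}.$$

Greedy selection produces at least $e^{c_1dD/8}$ functions $F_W$ with pairwise squared distances at least $1/8$.

Choose one of them uniformly, and let $Y=F_W(X)$. The inputs are independent of this choice, and the $N$ binary responses carry at most $N$ bits. If $N\le cdD$ with $c$ small, Fano's inequality shows that every selection rule errs with probability at least $1/2$. An estimator with squared error below $1/32$ would identify the function. Its average risk is therefore at least $1/64$. ∎

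### D.3 Proof of Theorem 3

Apply Lemma 1 to $\Psi(R)=\mathbb E\log(1+\xi^\top R\xi)$, and put

$$u=\frac{R^{1/2}\xi}{(1+\xi^\top R\xi)^{1/2}},\qquad M=uu^\top .$$

Then $\mathbb EM\preceq I/m$ and $\operatorname{tr}M\le1$, so Lemma 3 applies. Since $R\succeq P_{U^\perp}$,

$$|u|^2=\omega(|R^{1/2}\xi|)\ge\omega(\operatorname{dist}(\xi,U)).$$

Let $P$ project onto $R^{1/2}V(A)$, and put $z=|(I-P)R^{1/2}\xi|$. Then $z\le|R^{1/2}\xi|$. Since $R\preceq I$, also $z\le\operatorname{dist}(\xi,V(A))$. Hence

$$|u|^2-|Pu|^2=\frac{z^2}{1+|R^{1/2}\xi|^2}\le\omega(z)\le\omega(\operatorname{dist}(\xi,V(A))).$$

Let $\mathcal S$ contain each coordinate independently with probability $1-\alpha$. By Assumption 3, the anchor can be generated from $\mathcal S$, the coordinates $(X_i)_{i\in\mathcal S}$, and independent randomness. Monotonicity and Lemma 2(b), averaged over $|\mathcal S|$, give $H(A)\le(1-\alpha)\operatorname{Ent}(\Lambda)$. Lemma 3 and (6) now yield

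$$\mathbb E|Pu|^2\le\frac{1-\alpha}{1-\kappa}\,\mathbb E|u|^2+9Km^{-\kappa}.$$

Since $1-(1-\alpha)/(1-\kappa)\ge\alpha-\kappa$, the theorem follows. ∎

## References

Chen, R. Y. and Tropp, J. A. (2014). Subadditivity of matrix φ-entropy and concentration of random matrices. *Electronic Journal of Probability* 19.

Constantine, P. G., Dow, E. and Wang, Q. (2014). Active subspace methods in theory and practice: applications to kriging surfaces. *SIAM Journal on Scientific Computing* 36.

De, A., Mossel, E. and Neeman, J. (2019). Is your function low-dimensional? *Conference on Learning Theory*. arXiv:1806.10057.

de Souza, D. A., Mesquita, D., Mattos, C. L. and Gomes, J. P. (2022). Deep Mahalanobis Gaussian process. *NeurIPS Workshop on Gaussian Processes, Spatiotemporal Modeling, and Decision-making Systems*.

Dinur, I., Filmus, Y. and Harsha, P. (2017). Sparse juntas on the biased hypercube. arXiv:1711.09428.

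Eldan, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. *Inventiones Mathematicae* 201.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.

Gramacy, R. B. and Apley, D. W. (2015). Local Gaussian process approximation for large computer experiments. *Journal of Computational and Graphical Statistics* 24.

Gross, J. C. and Parks, G. T. (2020). Optimization by moving ridge functions: derivative-free optimization for computationally intensive functions. arXiv:2007.04893.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control* 36.

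Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Annals of Statistics* 37.

Klivans, A. R., O'Donnell, R. and Servedio, R. A. (2008). Learning geometric concepts via Gaussian surface area. *Foundations of Computer Science*.

Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bulletin des Sciences Mathématiques* 118.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* 86.

Lindblad, G. (1974). Expectations and entropy inequalities for finite quantum systems. *Communications in Mathematical Physics* 39.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Park, C. (2022). Jump Gaussian process model for estimating piecewise continuous regression functions. *Journal of Machine Learning Research* 23.

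Romor, F., Tezzele, M. and Rozza, G. (2021). A local approach to parameter space reduction for regression and classification tasks. arXiv:2107.10867.

Saidi, T. L. and Kuchibhotla, A. (2026). Locally linear generalized single index regression. arXiv:2611.22011.

Titsias, M. and Lázaro-Gredilla, M. (2013). Variational inference for Mahalanobis distance metrics in Gaussian process regression. *Advances in Neural Information Processing Systems* 26.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics* 15.

Wu, Y. and Maggioni, M. (2024). Conditional regression for the nonlinear single-variable model. arXiv:2411.09686.

Xu, Y. and Park, C. (2025). Deep jump Gaussian processes for surrogate modeling of high-dimensional piecewise continuous functions. arXiv:2510.21974.

Zahm, O., Constantine, P. G., Prieur, C. and Marzouk, Y. M. (2020). Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM Journal on Scientific Computing* 42.
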